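# Polynomial-time particle filtering for noisy spike-and-slab regression with Gaussian design, in the uniqueness regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle filter can reach a static posterior by incorporating the observations one after another. The usual complexity bounds for this method assume that the move step mixes rapidly. We prove a bound with no mixing assumption, for discrete generalized linear models with $K$ coefficients and $N\le\alpha K$ observations. The covariates are independent Gaussian variables, the coefficients have a bounded i.i.d. prior with an atom at zero, and the data come from the model. The response probabilities are smooth, bounded away from zero, and have a non-zero mean slope. Suppose that the scalar state evolution map has a single, stable fixed point at every sampling ratio up to $\alpha$. Then, with $H\ge2K$ particles and polynomially many Gibbs updates per move, the filter samples the posterior in total variation and estimates the marginal likelihood in relative error. Both expected errors are $O(1/\log(H/K))$. The fixed point condition holds for every $\alpha$ in the probit model with a small positive misclassification rate and coefficients in $[-1,1]$.

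*Key words:* Cavity method, Generalized linear models, Gibbs sampler, Marginal likelihood, Particle filter methods, Spike-and-slab prior, State evolution.

## 1 Introduction

Chopin (2002) proposed to reach a static posterior through its partial posteriors, by iterating the reweighting, resampling and move steps of Gilks and Berzuini (2001). He presented this as a fast general-purpose method, and tested it on a probit regression with five coefficients and Gaussian covariates. His theorem concerns one reweighting step in fixed dimension. It leaves open whether the whole algorithm has a moderate cost on posteriors that are high-dimensional and far from Gaussian.

We study this question for a high-dimensional version of his example. The number of coefficients is proportional to the sample size, and a fixed fraction of them are non-zero. The posterior then spreads over exponentially many submodels.

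General bounds for sequential Monte Carlo take a mixing estimate as input, either global (Marion et al., 2023; Le Fay et al., 2026) or within each of a few modes (Lee and Santana-Gijzen, 2024). We know of no such estimate covering the range considered here. For these regressions, Barbier et al. (2019) determine the log marginal likelihood up to $o(K)$, and show when message passing attains the Bayes risk. That gives neither posterior draws nor a marginal likelihood accurate enough for a Bayes factor.

The provable samplers for spike-and-slab regression that we know of treat the Gaussian linear model. They require a number of non-zero coefficients much smaller than $N$ (Yang et al., 2016; Kumar et al., 2026), or a log-concave decomposition available for large $N/K$ (Montanari and Wu, 2024), or they give guarantees weaker than total variation (Montanari and Wu, 2023; Cui et al., 2024).

Total variation samplers reaching the thresholds predicted by physics have recently been obtained for other models. These include the Sherrington–Kirkpatrick model (Du et al., 2026; Hou et al., 2026), random colourings (Galanis and Zhang, 2026) and random $k$-SAT (arXiv:2612.37672). The last of these adds constraints one at a time, as did Efthymiou (2020).

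We show that, for the models of §2.1, the filter has polynomial cost as long as state evolution has a unique stable fixed point along the sequence of partial posteriors. To our knowledge, this is the first total variation sampler, and the first relative approximation of the marginal likelihood, valid throughout this regime for a class of regressions with non-log-concave priors.

The main step is to prove that a long Gibbs move nearly commutes with Bayes' rule. The law of a moved particle then satisfies the same cavity equations as the posterior, and uniqueness forces the two to make nearly the same predictions. Several other ingredients are borrowed. The static cavity computations follow Talagrand (2011, Ch. 2). The telescoping bound on covariances follows Montanari (2008), and Lemma 6(b) is an identity of the kind introduced by Ghirlanda and Guerra (1998). Davies et al. (2026) also use importance weights to remove a bounded divergence.

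Throughout, $\pi_n$ is the posterior given the first $n$ observations, $\xi$ is a standard normal variable, and $\mu(f)$ is the integral of $f$ under $\mu$. Constants $C$ may change from line to line. They depend only on the prior, the response probabilities and $\alpha$.

Section 2 describes the model and the algorithm. Section 3 bounds what a particle remembers after a move, and Section 4 deduces the cost of the filter. Section 5 checks the fixed point condition in examples.

## 2 Model and particle filter

### 2.1 Discrete generalized linear models

We assume the following.

1. The coefficients $\theta_1,\dots,\theta_K$ are i.i.d. with law $\nu$ on $[-1,1]$, and $\nu_0=\nu(\{0\})\in(0,1)$. We put $\rho=E\theta_1^2$.
2. The covariates $x_i$ are i.i.d. $\mathcal N(0,I_K/K)$, independent of $\theta$. The responses lie in a finite set and are conditionally independent, with probabilities $p(y\mid x_i\cdot\theta)$.
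3. We have $p(y\mid s)\ge p_0>0$, and each derivative in $s$ is bounded. With $c_y(t)=E\,p'(y\mid\sqrt t\,\xi)$, the constant $\kappa=\sum_yc_y(\rho)^2$ is positive.

Any bounded prior can be rescaled to $[-1,1]$. The condition $\kappa>0$ holds for every binary model with a strictly monotone link. Expectations over the data refer to this joint law.

### 2.2 State evolution

Let $\bar p_t(y\mid s)=E\,p(y\mid s+\sqrt t\,\xi)$. For $t\ge0$ and $q\in[0,\rho]$, define

$$\varphi(t)=E\big[E(\theta_1\mid\sqrt t\,\theta_1+\xi)^2\big],\qquad \psi(q)=E\sum_y\frac{\bar p'_{\rho-q}(y\mid\sqrt q\,\xi)^2}{\bar p_{\rho-q}(y\mid\sqrt q\,\xi)} .$$

The state evolution map at sampling ratio $\beta$ is $F_\beta(q)=\varphi(\beta\psi(q))$. Our condition is:

**(U)** For every $\beta\in[0,\alpha]$, the map $F_\beta$ has exactly one fixed point $q(\beta)$ in $[0,\rho]$, and $F_\beta'(q(\beta))<1$.

Statistical physics associates additional fixed points with metastable states that trap local dynamics (Zdeborová and Krzakala, 2016).

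### 2.3 The filter

A Gibbs update redraws a uniformly chosen coefficient from its conditional law. The move $R_n$ applies a geometric number of Gibbs updates for $\pi_n$. This number takes values in $\{0,1,\dots\}$ and has mean $\tau K$.

Draw $\theta_0^1,\dots,\theta_0^H$ independently from the prior, and set $\hat Z_0=1$. For $n=1,\dots,N$:

1. **Reweighting.** Compute $w_j=p(y_n\mid x_n\cdot\theta_{n-1}^j)$ and $\hat Z_n=\hat Z_{n-1}H^{-1}\sum_jw_j$.
2. **Resampling.** Select $H$ particles independently, with probabilities proportional to the $w_j$.
3. **Move.** Apply $R_n$ independently to each selected particle, to obtain $\theta_n^1,\dots,\theta_n^H$.

This is Chopin's algorithm with batches of size one and a Gibbs move. The quantity $\hat Z_n$ estimates the marginal likelihood $Z_n=\mathrm P(y_{1:n}\mid x_{1:n})$.

## 3 The memory of a moved particle

Let $\mathcal Y_n$ denote the first $n$ observations, covariates included. The normalized incremental weight is

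$$G_n(\theta)=\frac{d\pi_n}{d\pi_{n-1}}(\theta)\le p_0^{-1},$$

and $E\{G_n(\theta)\mid\mathcal Y_{n-1}\}=1$ for each fixed $\theta$. Define

$$\chi_n(\theta)=E\big[\{R_nG_{n+1}(\theta)-1\}^2\mid\mathcal Y_n\big].$$

This is the chi-square divergence between two predictions of the next observation: the one made by a particle moved from $\theta$, and the exact Bayesian one. Without a move it is of order one at every step.

**Theorem 1.** *Under assumptions 1–3 and (U), there are constants $c$ and $C$ such that, for all $K\ge2$, $N\le\alpha K$ and $\tau\ge K^c$,*

$$\sum_{n=0}^NE\,\pi_n(\chi_n)\le C .$$

The appendix contains the proof. The theorem does not assert a spectral gap. It controls only the information that future observations can detect, which is all the filter needs.

## 4 The cost of the filter

### 4.1 How many particles are enough?

**Theorem 2.** *Under the conditions of Theorem 1, let $H\ge2K$. Then each of*

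$$E\Big|\frac{\hat Z_N}{Z_N}-1\Big|,\qquad E\big\|\mathrm{Law}(\theta_N^1\mid\mathcal Y_N)-\pi_N\big\|_{TV},\qquad E\Big|\frac1H\sum_jf(\theta_N^j)-\pi_N(f)\Big|$$

*is at most $C/\log(H/K)$. Here $f$ is any function with $|f|\le1$, possibly depending on the data.*

**Proof.** Put $\lambda=\frac14\log(H/K)$ and $L_n=\hat Z_n/Z_n$. In the joint filtration of data and particles, $L_n$ is a non-negative martingale with mean one. Hence $\mathrm P(\max_nL_n>e^\lambda)\le e^{-\lambda}$.

Give each particle an inherited mark $\Lambda$. It starts at zero and increases by $\chi_n(\theta)$ when the particle is moved from $\theta$ at step $n$. Define

$$h_N(\theta,\Lambda)=f(\theta)1_{\Lambda\le\lambda},\qquad h_{n-1}(\theta,\Lambda)=G_n(\theta)\int R_n(\theta,d\theta')\,h_n(\theta',\Lambda+\chi_n(\theta)).$$

We claim that, for fixed $\theta$ and $\Lambda\ge0$,

$$E\{h_n(\theta,\Lambda)^2\mid\mathcal Y_n\}\le p_0^{-2}e^\lambda.\tag{1}$$

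Write $h_n^2$ as an expectation over two chains started at $\theta_n=\theta'_n=\theta$, with kernels $R_{n+1},\dots,R_N$, independent given the data. Their weight is $\prod_{m>n}G_m(\theta_{m-1})G_m(\theta'_{m-1})$, and its first factor is at most $p_0^{-2}$. For $m>n$, condition on $\mathcal Y_m$ and on both chains up to time $m-1$. By Cauchy–Schwarz, the mean of $G_{m+1}(\theta_m)G_{m+1}(\theta'_m)$ is at most

$$1+\{\chi_m(\theta_{m-1})\chi_m(\theta'_{m-1})\}^{1/2}\le\exp\big[\{\chi_m(\theta_{m-1})+\chi_m(\theta'_{m-1})\}/2\big].$$

The weight divided by these exponentials is therefore a supermartingale. When both final marks are at most $\lambda$, the product of the exponentials is at most $e^\lambda$. This proves (1).

We now use the usual martingale decomposition (Del Moral, 2004). Given all the data,

$$M_{-1}^f=\pi_0\{h_0(\cdot,0)\},\qquad M_n^f=\frac{L_n}H\sum_jh_n(\theta_n^j,\Lambda_n^j)$$

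is a martingale, and $L_n$ is predictable. The particles of generation $n$ are conditionally i.i.d., and given $\mathcal Y_n$ they are independent of later data. Keep only the increments for which $L_n\le e^\lambda$. By (1), their sum has second moment at most $(N+1)p_0^{-2}e^{3\lambda}/H\le Ce^{-\lambda}$. Thus

$$E\min(|M_N^f-M_{-1}^f|,2)\le C/\lambda.\tag{2}$$

Take $f=1$, so that $M_{-1}^1\le1$ and $M_N^1\le L_N$. For a single chain started from the prior, Markov's inequality and Theorem 1 give

$$1-EM_{-1}^1\le\frac1\lambda\sum_{n=1}^NE\Big\{\chi_n(\theta_{n-1})\prod_{m=1}^NG_m(\theta_{m-1})\Big\}=\frac1\lambda\sum_{n=1}^NE\pi_n(\chi_n)\le\frac C\lambda.$$

The equality holds because the factors with $m>n$ average to one, while the others give $\theta_{n-1}$ the law $\pi_n$. With (2), we obtain $E|L_N-1|=2E(1-L_N)^+\le C/\lambda$.

Without truncation, the martingale identity reads $E\{L_Nf(\theta_N^1)\mid\mathcal Y_N\}=\pi_N(f)$. This gives the second bound.

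For the third, note that $|L_NH^{-1}\sum_jf(\theta_N^j)-M_N^f|\le L_N-M_N^1$ and $|\pi_N(f)-M_{-1}^f|\le1-M_{-1}^1$. Both right-hand sides have mean at most $C/\lambda$. Combine this with (2) and the first bound. ∎

### 4.2 How long does the filter run?

The errors vanish as soon as $H/K\to\infty$. With $H=K^2$ and $\tau=K^c$, they are $O(1/\log K)$, and the expected number of Gibbs updates is $O(K^{c+4})$. Each update is a one-dimensional draw. When $\nu$ has finite support, it needs $O(N)$ evaluations of $p$. The filter never uses the fixed point $q(\beta)$.

## 5 Examples

### 5.1 A criterion for all sampling ratios

Condition (U) holds for every $\alpha$ if $\psi'<\psi$ on $[0,\rho]$.

Indeed, let $V_t=\mathrm{Var}(\theta_1\mid\sqrt t\,\theta_1+\xi)$. Then $\varphi'(t)=EV_t^2$ (Guo et al., 2011). Since $V_t\le1$ and $EV_t\le1/t$, we have $0\le t\varphi'(t)\le1$. With $t=\beta\psi(q)$, it follows that

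$$F_\beta'(q)=t\varphi'(t)\,\psi'(q)/\psi(q)<1$$

for all $q$. As $F_\beta$ maps $[0,\rho]$ into itself, it has exactly one fixed point.

### 5.2 The probit model with misclassification

Let $p(1\mid s)=\epsilon+(1-2\epsilon)\Phi(s)$. There is an $\epsilon_0>0$ such that Theorem 2 applies for all $\epsilon\in(0,\epsilon_0)$, all $\alpha$, and all priors satisfying assumption 1.

To see this, put $\ell=\log\bar p_{\rho-q}$, evaluated at $\sqrt q\,\xi$. The identity $\sum_y\bar p''=0$ and the heat equation give

$$\psi=-E\sum_y\bar p\,\ell'',\qquad\psi'=E\sum_y\bar p\,(\ell'')^2 .$$

At $\epsilon=0$ we have $\bar p_t(1\mid s)=\Phi(s/\sqrt{1+t})$. Hence $-1<\ell''<0$ and $\psi-\psi'>0$. The integrands are bounded by a polynomial in $\xi$, uniformly in $\epsilon\le1/4$. So $\psi-\psi'$ is continuous in $(\epsilon,q,\rho)$, and stays positive on $0\le q\le\rho\le1$ for small $\epsilon$.

## 6 Conclusion

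Under assumptions 1–3, a condition on a function of one variable guarantees that the sequential filter has polynomial cost.

The result has limits. It averages over data drawn from the model, the exponent $c$ is not explicit, and the error bound decays only logarithmically. Lemma 4 uses both the lower bound on $p$ and the atom at zero, so the pure probit, logit and Gaussian linear models are not covered. We do not prove that the filter fails when (U) fails.

## Appendix – Proof of Theorem 1

**Scalar functions.** Define $\psi(q,t)$ for $0\le q\le t\le1$ by replacing $\rho$ with $t$. The heat equation shows that all its derivatives are bounded, and Jensen's inequality gives $\psi(q,\rho)\ge\kappa$. Extend it smoothly to the plane. After a cutoff near the triangle, we may assume that $\psi(q):=\psi(q,\rho)\ge0$ for all real $q$.

Let $Y$ be a polynomial in $s^1,s^2,\dots$. Average it over i.i.d. draws from the law proportional to $e^{\sqrt t\xi s-ts^2/2}\nu(ds)$, multiply by the normalizing constant, and average over $\xi$. Call the result $\mathbb S_tY$. Then $\mathbb S_t1=1$ and $\mathbb S_t(s^1s^2)=\varphi(t)$. By Gaussian integration by parts, the $t$-derivative of $\mathbb S_tY$ has the same form, so all derivatives are bounded. Extend $\varphi$ smoothly to $t<0$.

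Write $\beta_n=n/K$, $F_n=F_{\beta_n}$ and $q_n=q(\beta_n)$. The extended $F_\beta$ takes values in $[0,\rho]$, so it has no new fixed point. By (U), $q(\beta)$ is continuous. The slope of a chord of $F_\beta$ from $q(\beta)$ never equals one, and is below one near $q(\beta)$. Compactness gives $\gamma\in(0,1)$ such that

$$\frac{F_n(q)-q_n}{q-q_n}\le1-\gamma\qquad(-1\le q\le5,\ n\le N).\tag{3}$$

**Systems.** For $0\le k\le K$ and $0\le n\le N+1$, system $(k,n)$ is the model with $k$ coefficients and $n$ observations. The covariates keep variance $1/K$. Put $B_k=K+1-k$ and $\varepsilon=B_k/K$.

Let $\mu$ be the posterior of a system, and $E_j$ the conditional expectation given all coordinates but the $j$th. Put $L=\sum_j(I-E_j)$ and $R=(I+\tau L)^{-1}$. For $k=K$, this is the move of §2.3. For vector-valued $f$, let

$$\mathcal E(f)=\mu(f\cdot Lf)=\tfrac12\sum_jE|f(\sigma)-f(\sigma^{(j)})|^2,$$

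where $\sigma\sim\mu$ and $\sigma^{(j)}$ is its update at $j$. The associated bilinear form satisfies

$$\mu\{(f-Rf)\cdot\zeta\}=\tau\mathcal E(Rf,\zeta).\tag{4}$$

Set $\mathcal D(f)=\tau\mathcal E(Rf)$ and $\mathcal V(f)=\mu|Rf-\mu f|^2$.

**Replicas.** Draw $\vartheta\sim\mu$ and let $\eta=R(\vartheta,\cdot)$. Brackets $\langle\cdot\rangle$ average over independent replicas $\sigma^1,\sigma^2,\dots$ from $\eta$, and $E$ averages over the data and $\vartheta$. The *static case* is $\eta=\mu$ and $\mathcal D=0$. We mark it by a superscript $\circ$.

Let $u_i(\sigma)=(p'/p)(y_i\mid x_i\cdot\sigma)$, and define the bounded quantities

$$\mathbf w=\frac\sigma{\sqrt K},\qquad\mathbf u=\frac{(u_1,\dots,u_n)}{\sqrt K},\qquad T=\frac1K\sum_{i\le n}\frac{p''}p(y_i\mid x_i\cdot\sigma),$$

$$Q_{\ell m}=\mathbf w^\ell\cdot\mathbf w^m,\qquad U_{\ell m}=\mathbf u^\ell\cdot\mathbf u^m,$$

$$W_{12}=U_{12}-\beta_n\psi(Q_{12}),\qquad V_{12}=Q_{12}-\varphi(U_{12}).$$

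Thus $W_{12}$ and $V_{12}$ are the errors in the two state evolution equations. Let $\mathbf m$ and $\Gamma$ be the mean and covariance of $\mathbf w$ under $\eta$. Put $Q=\langle Q_{12}\rangle=|\mathbf m|^2$, $U=\langle U_{12}\rangle$ and $P=\langle Q_{11}\rangle$.

Jointly with the data, one replica has the law of the true parameter. Therefore

$$E\langle T\rangle=0,\quad E\langle T^2\rangle\le C/K,\quad|EP-\rho|\le\varepsilon,\quad E\langle(Q_{11}-\rho)^2\rangle\le\varepsilon.\tag{5}$$

**Enlarging a system.** There are two ways to do so.

* *A new observation.* Let $E_0$ average over a new covariate $x$ and sum over $y$. Put $g=p(y\mid x\cdot\sigma)$, $u_*=(p'/p)(y\mid x\cdot\sigma)$ and $f_*=(1,u_*)\otimes(1,\mathbf u)\otimes(1,\mathbf w)$. Let $z=\mu(g)$ and $\pi=g\mu/z$.
* *A new coefficient.* Let $E_0$ average over a new column $\tilde x\sim\mathcal N(0,I_n/K)$. Put
$$g(s,\sigma)=\prod_{i\le n}\frac{p(y_i\mid x_i\cdot\sigma+s\tilde x_i)}{p(y_i\mid x_i\cdot\sigma)},\qquad g_0=\int g\,\nu(ds),\qquad g_1=\int sg\,\nu(ds).$$
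Let $z=\mu(g_0)$ and $\pi=g\,(\nu\otimes\mu)/z$. For any integer $j$, the $j$th power of each factor has mean $1+O(1/K)$. Hence $E_0g^j\le C_j$ uniformly.

In both cases $\pi$ is the enlarged posterior, and the expectation over the enlarged data is $EE_0(z\,\cdot)$. A superscript $+$ refers to the enlarged system.

**Error terms.** Let $\mathsf D=EE_0\mathcal D(gf_*)+EE_0\{\mathcal D(g_0)+\mathcal D(g_1)\}$. Define $\mathsf V$ in the same way from $\mathcal V$. Put

$$r=E\,\mathrm{tr}\,\Gamma^2,\qquad A=E\,\mathbf m\cdot\Gamma\mathbf m,\qquad v=E\langle(Q_{12}-Q)^2\rangle=r+2A,$$

$$v_U=E\langle(U_{12}-U)^2\rangle,\qquad b_1=|E\langle W_{12}\rangle|,\qquad b_2=E\langle W_{12}^2\rangle,$$

$$e=E(Q-q_n)^2,\qquad\mathcal R=v+v_U+b_1+b_2+\mathsf D+\varepsilon .$$

The main quantity is

$$d=E|\mathbf m-\mathbf m^\circ|^2=EQ-EQ^\circ .$$

Since $|Q-Q^\circ|\le2|\mathbf m-\mathbf m^\circ|$, we have $e\le2e^\circ+8d$.

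Finally, fix $a\in(0,1/2]$. Let $\omega$ be the probability law with density proportional to $\tau^{a-1}$ on $[K^2,K^{2+1/a}]$. For a quantity $X$ attached to system $(k,n)$, write

$$[X]_k=\sum_{n=0}^N\int X\,\omega(d\tau).$$

In particular $[\varepsilon]_k\le CB_k$. Constants do not depend on $a$ until it is chosen at the end.

The first two lemmas show that $\mathcal D$ is small compared with $\mathcal V$, and that it bounds the error made in exchanging the move with Bayes' rule.

**Lemma 3.** *We have $\int\mathcal D(f)\,d\omega\le2a\int\mathcal V(f)\,d\omega+2\mu|f|^2/K$. Moreover $\mathcal V(f)$ is non-increasing in $\tau$.*

**Proof.** For $\lambda\ge0$, let $b(\tau)=(1+\tau\lambda)^{-1}$. Then $\mathcal D(f)$ and $\mathcal V(f)$ are the integrals of $b-b^2$ and $b^2$ against the spectral measure of $f-\mu f$. Since $b-b^2=-\tau b'$, integration by parts gives

$$\int(b-b^2)\,d\omega\le\frac a{K-1}+a\int b\,d\omega.$$

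Write $b=(b-b^2)+b^2$ on the right, and rearrange. ∎

**Lemma 4 (commutation).** *Let $R^\pi$ be the move of the enlarged system.*

*(a) For a new observation, let $\Psi$ have a bounded Lipschitz gradient on a ball containing the range of $f_*$. Then*

$$z\,\pi\{\Psi(R^\pi f_*)\}=\mu\Big\{Rg\cdot\Psi\Big(\frac{R(gf_*)}{Rg}\Big)\Big\}+O\{\mathcal D(gf_*)\}.$$

*(b) For a new coefficient $s$,*

$$z\,\pi\{(R^\pi s)^2\}\le\mu\Big\{\frac{(Rg_1)^2}{Rg_0}\Big\}+C\{\mathcal D(g_0)+\mathcal D(g_1)\}+C\{z\mu(g_0^2)/\tau\}^{1/2}.$$

**Proof.** In case (a), write $(g_0,g_1)=(g,gf_*)$, and note that $g$ is a component of $gf_*$. In case (b), $g(0,\cdot)=1$ gives $g_0\ge\nu_0$. In both cases $g_0$ is bounded below and $|g_1|\le Cg_0$.

Let $\mathcal D=\mathcal D(g_0)+\mathcal D(g_1)$ and $\hat f=Rg_1/Rg_0$. Then $\hat f$ is bounded, and the quotient rule for differences gives $\tau\mathcal E(\hat f)\le C\mathcal D$. Also

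$$g_1-\hat fg_0=(g_1-Rg_1)-\hat f(g_0-Rg_0).$$

For $|\zeta|\le C$, (4) and the product rule therefore give

$$|\mu\{(g_1-\hat fg_0)\cdot\zeta\}|=\tau|\mathcal E(Rg_1,\zeta)-\mathcal E(Rg_0,\hat f\cdot\zeta)|\le C\{\mathcal D\,\tau\mathcal E(\zeta)\}^{1/2}+C\mathcal D.\tag{6}$$

Similarly, for Lipschitz $\Psi$,

$$\mu\{(g_0-Rg_0)\Psi(\hat f)\}=O(\mathcal D).\tag{7}$$

(a) Since $p_0\le g\le1$, the forms $\mathcal E^\pi$ and $\mathcal E$ agree within constant factors. Let $h=R^\pi f_*$. By (4) for $\pi$,

$$\pi\{(h-\hat f)\cdot\zeta\}=\pi\{(f_*-\hat f)\cdot\zeta\}-\tau\mathcal E^\pi(h,\zeta).\tag{8}$$

Take $\zeta=h-\hat f$ and use (6). This yields

$$\pi|\zeta|^2+\tau\mathcal E^\pi(\zeta)\le C\{\mathcal D\,\tau\mathcal E^\pi(\zeta)\}^{1/2}+C\mathcal D.$$

Hence $\pi|h-\hat f|^2$ and $\tau\mathcal E^\pi(h)$ are both $O(\mathcal D)$.

Next take $\zeta=\nabla\Psi(\hat f)$, for which $\tau\mathcal E(\zeta)\le C\mathcal D$. Both terms on the right of (8) are then $O(\mathcal D)$. Taylor's formula gives $\pi\{\Psi(h)-\Psi(\hat f)\}=O(\mathcal D)$, and (7) concludes.

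(b) Let $h=R^\pi s$, $h_0=h(0,\cdot)$ and $\iota=z\pi|h-h_0|$. On $\{s=0\}$ we have $z\pi=\nu_0\mu$, with the same conditional laws. So $z\mathcal E^\pi(h)\ge\nu_0\mathcal E(h_0)$. By (4) and (6),

$$z\pi(h^2)+z\tau\mathcal E^\pi(h)=z\pi(sh)\le\mu(g_1h_0)+\iota\le z\pi(\hat fh)+\nu_0\tau\mathcal E(h_0)+C\mathcal D+2\iota.$$

Cancel the energy terms and use $2\hat fh\le\hat f^2+h^2$. We get

$$z\pi(h^2)\le\mu(g_0\hat f^2)+C\mathcal D+4\iota,$$

and (7) replaces $g_0$ by $Rg_0$.

Finally, an update of $s$ selects zero with probability $\nu_0/g_0$. Thus

$$\tfrac12\pi\{\nu_0(h-h_0)^2/g_0\}\le\mathcal E^\pi(h)\le1/\tau.$$

By Cauchy–Schwarz, $\iota^2\le2z\mu(g_0^2)/(\nu_0\tau)$. ∎

Now fix the data and $\eta$. For a new observation, put $\mathbb MX=E_0\{\eta(g)\langle X\rangle_g\}$, where the replicas have law proportional to $g\eta$. For a new coefficient, put $\mathbb MX=E_0\{\eta(g_0)\langle X\rangle_g\}$, where they have law proportional to $g(\nu\otimes\eta)$. In the static case, $E\,\mathbb MX=E\langle X\rangle^+$ exactly.

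**Lemma 5 (cavity computations).**

*(a) For a new observation, let $S_{12}=u_*^1u_*^2-\psi(Q_{12})$ and $\hat v=\langle(Q_{12}-Q)^2+(Q_{11}-\rho)^2\rangle$. Then*

$$\mathbb MS_{12}=\psi(Q,P)-\psi(Q)+O(\hat v),\qquad|\mathbb M(S_{12}W_{12})|\le C(\hat v\langle W_{12}^2\rangle)^{1/2}.$$

*(b) For a new coefficient, let $\hat v=\langle(U_{12}-U)^2+T^2\rangle+1/K$. There is a fixed Lipschitz function $\varphi_1$ such that*

$$\mathbb M(s^1s^2)=\varphi(U)+\varphi_1(U)\langle T\rangle+O(\hat v).$$

*Moreover $|\mathbb M\{(s^1s^2-\varphi(U_{12}))V_{12}\}|\le C(\hat v\langle V_{12}^2\rangle)^{1/2}$ and $\mathbb M|U_{12}^+-U_{12}|\le C/K$.*

**Proof.** (a) Define $\mathbb M_t$ by replacing $x\cdot\sigma^\ell$ with the field

$$\sqrt t\,x\cdot\sigma^\ell+\sqrt{1-t}\,(\sqrt Q\,\xi+\sqrt{P-Q}\,\xi^\ell).$$

Here $\xi$ is averaged in $E_0$, and the independent normal variable $\xi^\ell$ is part of replica $\ell$. Let $X$ be a function of $\sigma^1,\dots,\sigma^j$. Let $Y$ be a function of $y$ and of the $j$ fields, bounded together with its derivatives.

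By Gaussian integration by parts, $\frac d{dt}\mathbb M_t(XY)$ is a fixed linear combination of terms

$$\mathbb M_t(X\,c_{\ell m}\,Y_{\ell m}),\qquad\ell,m\le j+2.\tag{9}$$

Here $c_{\ell m}=Q_{\ell m}-Q$ for $\ell\ne m$, and $c_{\ell\ell}=Q_{\ell\ell}-P$. The function $Y_{\ell m}=(\partial_\ell+u_*^\ell)(\partial_m+u_*^m)Y$ is of the same kind as $Y$. The two extra replicas come from differentiating the normalizing constant.

The weights are bounded, and at $t=0$ they do not depend on the $\sigma^\ell$. Cauchy–Schwarz in (9) thus gives

$$|\mathbb M_t(XY)-\langle X\rangle\,\mathbb M_0Y|\le C(\hat v\langle X^2\rangle)^{1/2}.\tag{10}$$

Now take $X=1$ in (9), and apply (10) to each term. We obtain

$$\mathbb M_1Y=\mathbb M_0Y+\sum_{\ell,m}\text{const}\cdot\langle c_{\ell m}\rangle\,\mathbb M_0Y_{\ell m}+O(\hat v).\tag{11}$$

Here every $\langle c_{\ell m}\rangle$ vanishes, and $\mathbb M_0(u_*^1u_*^2)=\psi(Q,P)$. Also (10), with $X=\psi(Q_{12})-\psi(Q)$ and $Y=1$, gives $\mathbb M\psi(Q_{12})=\psi(Q)+O(\hat v)$. This proves the first claim.

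For the second, replace $\psi(Q_{12})$ in $S_{12}$ by $\psi(Q,P)$. By Cauchy–Schwarz, the cost is of the stated order. Then use (10) with $X=W_{12}$.

(b) Define $\mathbb M_t$ with the weight

$$g(\sqrt t\,s,\sigma)\exp\{\sqrt{(1-t)U}\,\xi s-(1-t)Us^2/2\}.$$

For fixed $(s,\sigma)$, its positive and negative moments under $E_0$ are bounded. By Jensen's inequality, so are those of its normalizing constant. Hölder's inequality therefore plays the role that bounded weights played in (a).

Let $Y$ be a polynomial in the $s^\ell$. Integration by parts in $\tilde x$ and $\xi$ gives (9), now with

$$Y_{\ell m}=s^\ell s^mY,\qquad c_{\ell m}=U_{\ell m}-U\quad(\ell\ne m),\qquad c_{\ell\ell}=T(\sigma^\ell),$$

except that $U_{\ell m}$ and $T$ are evaluated at the shifted arguments $x_i\cdot\sigma^\ell+\sqrt t\,s^\ell\tilde x_i$.

For fixed replicas, the shift changes them by $1/K$ times a sum of $n$ independent terms, each with mean and variance $O(1/K)$. The change is therefore $O(1/K)$ in $L^2(E_0)$. This proves the last claim, and shows that (10) and (11) remain valid.

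Since $\mathbb M_0Y=\mathbb S_UY$, (11) gives the first claim. For the second, replace $\varphi(U_{12})$ by $\varphi(U)$ in the first factor, and use (10). ∎

The next lemma uses the sequential structure. Each observation increases $EQ$ in proportion to $r$, up to small errors, and $Q$ is bounded.

**Lemma 6.**

*(a) $[r]_k\le C(B_k+[\mathsf D]_k)$, and $[r^\circ]_k\le CB_k$.*

*(b) $A^\circ\le3r^\circ+C/(n+1)+C\varepsilon$.*

**Proof.** (a) Add an observation. Lemma 4(a), applied to the squared norm of the block $\mathbf w$, gives $EQ^+\ge E\,\mathbb MQ_{12}-C\mathsf D$. With $\bar{\mathbf w}=\mathbf w-\mathbf m$,

$$\mathbb MQ_{12}-Q=E_0\frac{|\eta(g\bar{\mathbf w})|^2}{\eta(g)}\ge\sum_y\big\|\langle c_y(Q_{11})\,\bar{\mathbf w}\otimes\mathbf w\rangle\big\|^2\ge\frac\kappa2\,\mathrm{tr}\,\Gamma^2-C\langle(Q_{11}-\rho)^2\rangle.$$

The first inequality uses $\eta(g)\le1$ and Bessel's inequality for the orthonormal coordinates of $\sqrt Kx$. Thus $r\le C(EQ^+-EQ+C\mathsf D+C\varepsilon)$, and the sum over $n$ telescopes. The static case is identical.

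(b) We may assume $n\ge1$. All quantities in this part are static. Let $\theta$ be the true parameter, $\mathbf w^0=\theta/\sqrt K$ and $M=\mathbf m\cdot(\mathbf w^0-\mathbf m)$. Given the data, $\theta$ is one more replica, so $EM^2=A$.

Consider the derivative

$$\partial=K^{-1}\sum_ic_{y_i}(\rho)\,\theta\cdot\nabla_{x_i}.$$

Integration by parts in the law of the data given $\theta$ yields $E\,\partial M=E(M\Xi)$, where

$$\Xi=\sum_ic_{y_i}(\rho)\{x_i\cdot\theta-|\mathbf w^0|^2u_i(\theta)\}.$$

Given $\theta$, the summands are independent and centred. Hence $|E\,\partial M|\le C(nA)^{1/2}$.

On the other hand, with $J(\sigma)=\sum_ic_{y_i}(\rho)u_i(\sigma)$, direct differentiation gives

$$\partial M=\big\langle\{(\mathbf w^0-2\mathbf m)\cdot\bar{\mathbf w}\}\,(\mathbf w^0\cdot\mathbf w)\,J\big\rangle.$$

Given $\theta$, the sum $J(\theta)$ has i.i.d. bounded terms with mean $\sum_yc_y(\rho)c_y(|\mathbf w^0|^2)$. So $E\langle(J-n\kappa)^2\rangle\le C(n+n^2\varepsilon)$.

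Replacing $J$ by $n\kappa$ turns $E\,\partial M$ into $n\kappa(r-A)$. The factor in braces has second moment $r+A$. Therefore

$$A-r\le C\{(r+A)(1/n+\varepsilon)\}^{1/2}\le\tfrac12(r+A)+C(1/n+\varepsilon).\qquad∎$$

**Lemma 7.** *For the move and in the static case,*

$$[b_2+v_U]_k\le C[\beta_{n+1}v+\mathsf D+\varepsilon]_k,\qquad[b_1]_k\le C[v+\mathsf D+\varepsilon+\sqrt{\varepsilon e}\,]_k.$$

**Proof.** Add an observation, with $n<N$. By exchangeability of the observations, and since $W_{12}^+=W_{12}+S_{12}/K$,

$$b_1^+=\beta_{n+1}|E\langle S_{12}\rangle^+|,\qquad b_2^+=\beta_{n+1}E\langle S_{12}W_{12}\rangle^++O(1/K).$$

Both $S_{12}$ and $S_{12}W_{12}$ are sums of terms $X=\Theta(Q_{12})\,\mathbf b(\sigma^1)\cdot\mathbf b(\sigma^2)$. Here $\Theta$ is smooth and $\mathbf b\in\{1,u_*,\mathbf u,u_*\mathbf u\}$. Under any law for i.i.d. replicas, Taylor's formula gives

$$\langle X\rangle=\{\Theta(Q)-Q\Theta'(Q)\}|\langle\mathbf b\rangle|^2+\Theta'(Q)|\langle\mathbf b\otimes\mathbf w\rangle|^2+O\{\langle(Q_{12}-Q)^2\rangle\}.$$

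The main term is a function of $\langle f_*\rangle$ whose first two derivatives are bounded independently of the dimension. Tilting by $g$ multiplies the variance of $Q_{12}$ by at most $p_0^{-2}$. Lemma 4(a) therefore gives

$$E\langle X\rangle^+=E\,\mathbb MX+O(v+v^++\mathsf D).$$

With Lemma 5(a) and (5), we get

$$b_2^+\le\tfrac12b_2+C\beta_{n+1}(v+v^+)+C(\mathsf D+\varepsilon).$$

Sum over $n$, starting from $b_2=0$ at $n=0$. Since $v_U\le2b_2+C\beta_n^2v$, the first bound follows.

For the second, use the first claim of Lemma 5(a), together with (5) and

$$\psi(Q,P)-\psi(Q)=\partial_2\psi(q_n,\rho)(P-\rho)+O\{(P-\rho)^2+|P-\rho||Q-q_n|\}.\qquad∎$$

**Lemma 8.** *$[\mathcal R^\circ+e^\circ]_k\le CB_k$.*

**Proof.** All quantities are static. Since $\beta_{n+1}/(n+1)=1/K$, Lemma 6 gives $[\beta_{n+1}v]_k\le CB_k$. Lemma 7 then gives $[b_2+v_U]_k\le CB_k$.

Let $b_3=E\langle V_{12}^2\rangle$, and add a coefficient. Exchangeability of the coefficients and Lemma 5(b) give

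$$b_3^+\le|E\,\mathbb M\{(s^1s^2-\varphi(U_{12}))V_{12}\}|+C\varepsilon\le\tfrac12b_3+C(v_U+\varepsilon).$$

Hence $[b_3]_{k+1}\le\frac12[b_3]_k+CB_k$. Since $[b_3]_0\le CB_0$ and $B_{k-j}\le(1+j)B_k$, iteration gives $[b_3]_k\le CB_k$.

By (3),

$$\gamma|Q_{12}-q_n|\le|Q_{12}-F_n(Q_{12})|\le|V_{12}|+C|W_{12}|.$$

So $[v+e]_k\le CB_k$. Lemma 7 now bounds $[b_1]_k$. ∎

**Lemma 9.** *We have $\mathsf V\le C(d+\mathcal R+\mathcal R^\circ)$. For all sufficiently small $a$,*

$$[\mathcal R]_k\le C(a^{1/2}[d]_k+a^{-1/2}B_k).$$

**Proof.** The quantity $\mathcal V(f)$ is the mean over $\vartheta$ of $\langle f^1\cdot f^2\rangle-\langle f^1\cdot f^2\rangle^\circ$. We first average these inner products under $E_0$.

For $f=gf_*$, the result is $(1+Q_{12})(1+U_{12})$ times a Gaussian expectation. That expectation is a function of the covariance $(Q_{11},Q_{12},Q_{22})$ with bounded derivatives. For a new coefficient, expanding each factor gives

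$$E_0\,g(s^1,\sigma^1)g(s^2,\sigma^2)=\exp\{s^1s^2U_{12}+\tfrac12(s^1)^2T(\sigma^1)+\tfrac12(s^2)^2T(\sigma^2)\}+O(1/K).$$

In both cases we obtain, up to $O(1/K)$, a smooth function of

$$\mathbf t=(Q_{12},U_{12},Q_{11},Q_{22},T(\sigma^1),T(\sigma^2)).$$

Expand it to second order around $\langle\mathbf t\rangle^\circ$. After averaging over $\vartheta$, the linear terms in the last four coordinates vanish. The first two are $O(d)$ and $O(d_U)$, where

$$d_U=EU-EU^\circ=E|\langle\mathbf u\rangle-\langle\mathbf u\rangle^\circ|^2.$$

The quadratic terms are $O(d+d_U+\mathcal R+\mathcal R^\circ)$. The same expansion of $\psi(Q_{12})$ gives $d_U\le C(d+v+v^\circ)+b_1+b_1^\circ$. This proves the first claim.

Let $\delta=|\mathbf m-\mathbf m^\circ|^2\le4$. Then

$$\mathbf m\cdot\Gamma\mathbf m\le2\,\mathbf m^\circ\cdot\Gamma\mathbf m^\circ+2\delta(\mathrm{tr}\,\Gamma^2)^{1/2}.$$

The mean of $\Gamma$ over $\vartheta$ is at most $\Gamma^\circ$. So for $t\in(0,1]$,

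$$A\le2A^\circ+td+4r/t.$$

Also $\sqrt{\varepsilon e}\le te+\varepsilon/t$. Lemmas 6, 7 and 8 now give

$$[\mathcal R]_k\le Ct[d]_k+Ct^{-1}(B_k+[\mathsf D]_k).$$

By Lemma 3 and the first claim, $[\mathsf D]_k\le Ca([d]_k+[\mathcal R]_k)+CB_k$. Take $t=a^{1/2}$. For small $a$, the term in $[\mathcal R]_k$ can be absorbed on the left. ∎

**Proof of Theorem 1.** Add a coefficient to system $(k,n)$, with $k<K$. By exchangeability of the coefficients, Lemma 4(b) and $\tau\ge K^2$,

$$EQ^+\le E\,\mathbb M(s^1s^2)+C(\mathsf D+\varepsilon).$$

In the static case, $EQ^+$ equals $(k+1)/K$ times $E\,\mathbb M(s^1s^2)$. Subtracting,

$$d^+\le E\,\mathbb M(s^1s^2)-E\,\mathbb M^\circ(s^1s^2)+C(\mathsf D+\varepsilon).\tag{12}$$

Put $t_n=\beta_n\psi(q_n)$. We have $U=\beta_n\psi(Q)+\langle W_{12}\rangle+O\{\langle(Q_{12}-Q)^2\rangle\}$, and hence

$$\varphi(U)=F_n(Q)+\varphi'(t_n)\langle W_{12}\rangle+O\{\langle(Q_{12}-Q)^2+W_{12}^2\rangle+|Q-q_n||\langle W_{12}\rangle|\}.$$

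By (5),

$$|E\varphi_1(U)\langle T\rangle|=|E\{\varphi_1(U)-\varphi_1(t_n)\}\langle T\rangle|\le C\{(e+\mathcal R)/K\}^{1/2}.$$

Lemma 5(b) therefore gives, for the move and in the static case,

$$E\,\mathbb M(s^1s^2)=EF_n(Q)+O(\mathcal R+\sqrt{e\mathcal R}).\tag{13}$$

Write $Q=Q^\circ+\delta+\zeta$, with $\delta=|\mathbf m-\mathbf m^\circ|^2$ and $\zeta=2\mathbf m^\circ\cdot(\mathbf m-\mathbf m^\circ)$. Given the data, $\zeta$ is centred, and $E\zeta^2\le4A^\circ$. Since $F_n''$ is bounded,

$$F_n(Q)-F_n(Q^\circ)=F_n(q_n+\delta)-q_n+F_n'(Q^\circ)\zeta+O(\delta|Q^\circ-q_n|+\delta|\zeta|+\zeta^2).$$

By (3), $F_n(q_n+\delta)-q_n\le(1-\gamma)\delta$. Using $\delta^2\le4\delta$ in the remainder, we get

$$EF_n(Q)-EF_n(Q^\circ)\le(1-\gamma/2)\,d+C(e^\circ+A^\circ).\tag{14}$$

Combine (12)–(14) with Lemmas 8 and 9. Use $\sqrt{e\mathcal R}\le a^{1/4}e+a^{-1/4}\mathcal R$ and $e\le2e^\circ+8d$. This gives

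$$[d]_{k+1}\le(1-\gamma/2+Ca^{1/4})[d]_k+Ca^{-3/4}B_k.$$

Choose $a$, independently of $K$, small enough for Lemma 9 and such that $Ca^{1/4}\le\gamma/4$. Since $[d]_0=0$,

$$[d]_K\le C\sum_{j\ge0}(1-\gamma/4)^j(j+2)\le C.$$

As $B_K=1$, Lemmas 8 and 9 give $[\mathsf V]_K\le C$.

In system $(K,n)$, with $g$ the likelihood of a new observation,

$$E\pi_n(\chi_n)=EE_0\{\mathcal V(g)/\pi_n(g)\}\le\mathsf V/p_0.$$

Finally $\mathsf V$ is non-increasing in $\tau$. The bound on its $\omega$-average therefore holds at every $\tau\ge K^{2+1/a}$. This proves the theorem with $c=2+1/a$. ∎
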